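\documentclass[10pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Run}{\operatorname{Run}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}

\title{Resolution-Complete Safety Falsification of All Discrete-Time
Linear Hybrid Systems under Gain Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper concerns safety, over an infinite horizon, of discrete-time linear
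hybrid systems with rational data. After every step, each state coordinate is
multiplied by an unknown, time-varying gain in $[1/\lambda,\lambda]$. We give an
algorithm that, for any rational $1\le\lambda<\lambda'$, computes a
semialgebraic set lying between the reachable sets at tolerances $\lambda$ and
$\lambda'$. It always terminates, with either a counterexample at tolerance
$\lambda'$ or a guarantee of safety at tolerance $\lambda$. Nothing is assumed
about dimension, stability, controllability, dwell time or boundedness of the
state space. The guards and the initial and unsafe sets are not perturbed. We
also show that the corresponding problem is undecidable if only the input bound
is relaxed, even when every mode is stable and controllable, and that it is
undecidable under gain tolerance if polynomial updates are allowed. The results
concern computability; we give no useful bound on the running time.
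\end{abstract}

\section{Introduction}
\subsection{Background}
A safety specification requires that no trajectory of a system, however long,
enter a given unsafe set. For hybrid systems this property is undecidable,
already for piecewise affine maps of the plane~\cite{KCG}. The proofs store
information in real variables with unlimited precision. It is therefore natural
to ask whether the problem becomes solvable once the imprecision of a real
system is taken into account.

The answer depends on the model of imprecision. Identifying nearby trajectories
does not remove undecidability~\cite{HR}. Additive noise on every coordinate
does remove it on a \emph{bounded} state space, in the following sense: a finite
grid either proves the system safe or shows that the noisy system is unsafe.
This idea is due to Fr\"anzle~\cite{Fr} and to Asarin and Bouajjani~\cite{AB};
see~\cite{Ra,Bl} for later developments. On an unbounded state space the
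argument fails, and systems can simulate Turing machines in spite of additive
noise~\cite{GCB}.

\subsection{Resolution completeness for safety falsification}
Bhatia and Frazzoli~\cite{BF} proposed to take the necessary slack from the
exogenous input. Their algorithms build a set that contains the interior of the
set reachable with inputs of size $l<1$, and that consists of states reachable
with inputs of size $1$. Such a set yields either a feasible counterexample or a
safety guarantee at resolution $l$. They call this property \emph{resolution
completeness}. Their construction needs every mode to be stable, so that the
grid is finite, and controllable, so that the slack covers a grid cell. It also
uses several consecutive steps in one mode, which a hybrid system need not
allow.

Relaxing the input bound amounts to a tolerance on the gain of the input. We
allow a tolerance on the gain of every state equation:
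\begin{equation}\label{eq:model}
x(t+1)=\operatorname{diag}(g(t))\,\bigl(A_qx(t)+B_qu(t)+c_q\bigr),
\qquad g(t)\in[1/\lambda,\lambda]^n .
\end{equation}
Relative errors of this kind are the standard model of floating-point
rounding~\cite{Hi}. They do not depend on the units of the variables, they
preserve signs and zeros, and they create no coupling between variables. Errors
proportional to $\|x\|$ behave differently. For example, take $x_1'=x_1+1$,
$x_2'=x_2/2$, with initial state $(0,1/2)$ and unsafe set $x_2\ge1$. Errors of
size $\eps\|x\|$ make this system unsafe for every $\eps>0$, merely because it
contains a clock. In the model~\eqref{eq:model} it is safe for $\lambda\le2$.

\subsection{Contributions of the paper and relation to other approaches}
Our main result is Theorem~\ref{thm:main}. For \emph{every} discrete-time linear
hybrid system with rational data, and all rational $1\le\lambda<\lambda'$, one
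can compute a semialgebraic set $\widehat\cR$ with
\begin{equation}\label{eq:sandwich}
\cR(\lambda)\subseteq\widehat\cR\subseteq\cR(\lambda'),
\end{equation}
where $\cR(\lambda)$ is the infinite-horizon reachable set at tolerance
$\lambda$. The tolerance must apply to every coordinate, and the gains may vary
from step to step. The system may be unstable, uncontrollable, discontinuous and
nondeterministic, and its guards may be unbounded or lower-dimensional. It
follows that the critical tolerance, at which the system becomes unsafe, can be
approximated to any precision (Corollary~\ref{cor:margin}).

Proposition~\ref{prop:neg} shows that three neighboring problems are
undecidable. In particular, relaxing the input bound is not enough for the
hybrid systems of~\cite{BF}. Theorem~1 of that paper, read with the input
families of its Proposition~1, therefore does not hold for every hybrid system
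satisfying its assumptions.

We know of no earlier result of the form~\eqref{eq:sandwich} for general
piecewise linear systems on an unbounded space. For a single linear map,
reachability under vanishing additive errors is studied in~\cite{DC}. Under
\emph{deterministic} floating-point rounding with unbounded exponents,
reachability is undecidable even for a single linear map~\cite{LOPS}, because
the exponents act as counters. We share that view of exponents, but in our model
the counters drift. Their errors are small and two-sided, so the monotonicity
that makes lossy counter machines decidable~\cite{Ma} is absent. The closest
result in spirit is that of Colcombet and Daviaud~\cite{CD}: comparison of
distance automata, although undecidable, can be decided up to a factor $1+\eps$.
There the error is measured against the value of a whole word. Here every step
has its own error bound, and the counters are tested throughout the run.

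Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:idea} the
idea of the proof. Section~\ref{sec:cond} reduces the problem to systems of
difference constraints, and Section~\ref{sec:tools} develops two tools for
these. The algorithm is constructed and proved complete in
Section~\ref{sec:alg}. Section~\ref{sec:examples} contains the undecidable
examples, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\|\cdot\|$ is the maximum norm and $\N$ contains $0$. A set is
\emph{semilinear} if it is a Boolean combination of rational linear
inequalities, possibly with further variables that range over finite sets. By
Fourier--Motzkin elimination, any set defined from semilinear sets with
connectives and quantifiers is semilinear and can be computed. We use this
without comment. All tolerances are rational. Constants in $O(\cdot)$ are
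computable from the data fixed at that point, and never depend on the run or
walk considered.

\begin{definition}[Linear hybrid system]
A discrete-time linear hybrid system $H$ consists of a finite set $\mathcal Q$ of
locations, a semilinear step relation
$\Delta\subseteq(\mathcal Q\times\R^n)^2$, a semilinear initial set $\cS$, and
an unsafe set $\cT$ that is semialgebraic over $\Q$.
\end{definition}

This covers updates $x'=A_qx+B_qu+c_q$ with $u$ in a polyhedron, together with
polyhedral guards, invariants and resets. Guards and invariants are part of
$\Delta$.

\begin{definition}[Reachable set]
For $\lambda\ge1$, a $\lambda$-step is a step of $\Delta$ followed by
multiplication of each continuous coordinate by a number in
$[1/\lambda,\lambda]$. A $\lambda$-trajectory is a finite sequence of
$\lambda$-steps starting in $\cS$. The set of last states of
$\lambda$-trajectories is $\cR(\lambda)$.
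\end{definition}

The relation $\Delta_\lambda$ formed by the $\lambda$-steps is semilinear, and
$\cR(1)$ is the reachable set of the unperturbed system.

\begin{definition}[Resolution completeness]
An algorithm is resolution-complete under gain tolerance if, given $H$ and
$1\le\lambda<\lambda'$, it terminates with either a $\lambda'$-trajectory that
ends in $\cT$ or a correct guarantee that $\cR(\lambda)\cap\cT=\emptyset$.
\end{definition}

This is the notion of~\cite{BF}, with the gains regarded as the exogenous input.

\section{Basic Idea}\label{sec:idea}
Regard the numbers $\log|x_i|$ as positions of particles on a line, with one
more particle for the constant $1$. Up to a small error, a step of $H$ is
described by bounds on differences of old and new positions. The tolerance lets
each particle drift slightly at each step. The distances between particles are
unbounded counters with zero tests, so a grid in these coordinates gives a
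counter machine and not a finite graph.

The drift matters over long times. While the system works through a distance
$s$, every much smaller distance can drift by far more than its own size. We
show that a run can therefore be made to pass regularly through configurations
in which each distance is either bounded or at least of the order of the current
time scale $s$. Up to errors that the drift can absorb, such a configuration is
described by one of finitely many types and the \emph{single} number $s$. What
remains is a system with one counter, $\log s$, which can be analyzed directly.

To describe the run between two such configurations we use induction. As long as
a wide empty interval separates the particles into two sets, these sets can be
placed on separate lines, and there is one distance fewer to keep track of. We
represent separate lines by colors.

There is one further difficulty. Cancellation can create a very small number in
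one step, and a variable can be overwritten in one step. Particles can thus
appear and disappear at distances far greater than $s$. We deal with this by
using cells in which the distances to such particles are left free.

\section{Conditions for Resolution-Complete Safety Falsification}\label{sec:cond}
In this section we state the property of difference constraints that we need,
and show that it implies~\eqref{eq:sandwich}.

\subsection{Difference systems}
\begin{definition}[Difference system]
A difference system $D$ has $d$ particles, $\ell$ colors, and a finite directed
multigraph of locations. Each location $q$ has a surjective coloring
$\chi_q:\{1,\dots,d\}\to\{1,\dots,\ell\}$. Each edge $q\to q'$ has finitely many
constraints $\xi-\xi'\le c$, where $c\in\Q\cap[-1,1]$ and $\xi,\xi'$ are
variables of equal color among $z_1,\dots,z_d,z_1',\dots,z_d'$. Here $z_i$ has
color $\chi_q(i)$ and $z_i'$ has color $\chi_{q'}(i)$. Particle $d$, the clock,
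is always the only particle of color $1$, and every edge has the two constraints
expressing $z_d'-z_d=1$. The rank of $D$ is $d-\ell$.
\end{definition}

A \emph{configuration} is a pair $(q,z)$ with $z\in\R^d$. For
$0\le\eps\le1/2$, an \emph{$\eps$-run} of length $T$ is a walk of $T$ edges,
together with $T+1$ configurations that satisfy its constraints with $c+\eps$ in
place of $c$. Along it the clock advances by an amount in $[T/2,3T/2]$. Let
$\Run(\eps)$ be the set of pairs of configurations joined by an $\eps$-run. This
set is invariant under translating each color separately.

A configuration is \emph{$(K,T)$-separated} if the distance between any two
particles of equal color is at most $K$ or at least $T/K$.

\begin{proposition}\label{prop:key}
Given a difference system and $0\le\eps<\eps'\le1/2$, one can compute
\begin{itemize}
\item[(A)] a semilinear relation $P$ with
$\Run(\eps)\subseteq P\subseteq\Run(\eps')$;
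\item[(B)] an integer $K\ge1$ such that the ends of every $\eps$-run, of any
length $T$, are also joined by an $\eps'$-run through a $(K,T)$-separated
configuration.
\end{itemize}
\end{proposition}

The proof occupies Sections~\ref{sec:tools} and~\ref{sec:alg}. Part (B) is
needed only to carry the induction.

\subsection{Reduction to difference systems}
The next lemma is a quantitative form of a fact from tropical geometry: the
logarithmic image of a linear space is governed by differences of
coordinates~\cite{AK}. In this subsection logarithms are to base $2$ and are
taken coordinatewise.

\begin{lemma}\label{lem:log}
Let $\mathcal K\subseteq\R_{>0}^N$ be a Boolean combination of homogeneous
rational linear inequalities, and let $\delta>0$. One can compute finitely many
systems of rational constraints $z_i-z_j\le c$ with the following properties.
Every point of $\log\mathcal K$ satisfies one of them. Every point that satisfies
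one of them up to an error $\eps$ is within $\delta+N\eps$ of a point of
$\log\mathcal K$.
\end{lemma}
\begin{proof}
We may assume that $\mathcal K$ is a nonempty relatively open polyhedral cone.
Its closure has rational generators $v_1,\dots,v_p\ge0$, and $\log\mathcal K$ is
the image of $\R^p$ under the map with coordinates
$F_i(\zeta)=\log\sum_jv_{ji}2^{\zeta_j}$.

For an integer $L$, cover $\R^p$ by finitely many sets defined by difference
constraints, as follows. For each $i$, specify an index $j(i)$ that maximizes
$\zeta_j$ among those with $v_{ji}>0$. For each of these $j$, confine
$\zeta_j-\zeta_{j(i)}$ to $(-\infty,-L]$ or to an interval of length $1/L$. For
a large computable $L$, on each of these sets $F_i(\zeta)-\zeta_{j(i)}$ stays in
a computable closed rational interval $I_i$ of length $\delta$. Add the
constraints $z_i-\zeta_{j(i)}\in I_i$ and eliminate $\zeta$. Elimination
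preserves the form of the constraints. Discard the infeasible systems. This
proves the lemma for $\eps=0$.

Now let $z$ satisfy a feasible system up to $\eps$. Regard $z_i-z_j\le c$ as an
arc of length $c$ from $j$ to $i$. There is no negative cycle, so shortest path
lengths $\pi(j,i)\in\R\cup\{\infty\}$ exist. The point
$z_i^*=\min_j(z_j+\pi(j,i))$ satisfies the system exactly, and
$z_i-N\eps\le z_i^*\le z_i$.
\end{proof}

\begin{proposition}\label{prop:red}
If Proposition~\ref{prop:key}(A) holds, then from $H$ and $1\le\lambda<\lambda'$
one can compute a semialgebraic set $\widehat\cR$
satisfying~\eqref{eq:sandwich}.
\end{proposition}
\begin{proof}
Add a start location $q_*$, and extend $\Delta_\lambda$ by steps from every
state at $q_*$ to every state of $\Delta_\lambda(\cS)$. The locations of the
difference system are the pairs $(q,\sigma)$ with $\sigma\in\{-1,0,1\}^n$.
Positions $z_0,\dots,z_n$, all of one color, represent the state with
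$x_i=\sigma_i2^{z_i-z_0}$.

Fix two locations. The positive vectors $(m,m')=(2^z,2^{z'})$ that have
$m_0=m_0'$ and represent a step of $\Delta_\lambda$ form a set as in
Lemma~\ref{lem:log}, with $N=2n+2$. Apply the lemma with
$2^{8\delta}\le\lambda'/\lambda$, and make an edge for each resulting system.
Measure positions in units of a positive integer $M$ that bounds the absolute
values of all constants, and add a clock. Let $P$ be given by
Proposition~\ref{prop:key}(A) for $\eps=0$ and
$\eps'=\min\{1/2,\delta/(NM)\}$. Let $\widehat\cR$ consist of $\cS$ and of the
states of $H$ represented by last configurations of pairs in $P$ that start at
$q_*$. For each location and sign pattern, this second set is a Boolean
combination of monomial inequalities with integer exponents. Hence
$\widehat\cR$ is semialgebraic.

Every $\lambda$-trajectory of positive length gives a $0$-run from $q_*$, so
$\cR(\lambda)\subseteq\widehat\cR$. Conversely, let an $\eps'$-run from $q_*$
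represent $x_0,\dots,x_T$, where $T\ge1$. By Lemma~\ref{lem:log}, for each $t$
there is a step $(\hat x_t,\hat y_t)$ of $\Delta_\lambda$ that agrees with
$(x_t,x_{t+1})$ coordinatewise up to factors in $[2^{-4\delta},2^{4\delta}]$.
Thus $\hat x_{t+1}$ agrees with $\hat y_t$ up to factors in
$[\lambda/\lambda',\lambda'/\lambda]$. Moreover
$\hat y_0\in\Delta_\lambda(\cS)$. So a suitable state of $\cS$, followed by
$\hat x_1,\dots,\hat x_{T-1},x_T$, is a $\lambda'$-trajectory.
\end{proof}

\section{Deformations of Runs and Graphs of Scales}\label{sec:tools}
\subsection{Deformations of runs}
A \emph{vertex} of a run is a particle at a time. It has a color and a position.
Two vertices are \emph{neighbors} if they have equal colors and their times
differ by at most $1$. Neighbors at distance at most $2$ are \emph{linked}, and
a \emph{chain} is a path of links without repeated vertices. In a run of length
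$T\ge1$ a chain has diameter at most $2d(T+1)\le4dT$. Since $|c+\eps|<2$, the
following rule holds.
\begin{itemize}
\item[(R)] A change of positions takes an $\eps$-run to an $\eps$-run if each
difference of neighbors either is unchanged, or keeps its sign and has absolute
value at least $2$ both before and after.
\end{itemize}

A run is \emph{anchored} if every vertex is chained to a vertex of the first or
last configuration. Every vertex is then within $4dT$ of such an end vertex of
its own color. A \emph{crossing} is a chain from the first configuration to the
last; it has a vertex at every time. A run is \emph{tame} if it is anchored and
has a crossing of each color. Both properties pass to subruns, by restricting
chains.

\begin{lemma}\label{lem:anchor}
Every $\eps$-run can be made anchored without changing its edges or its end
configurations. Deleting at most $\ell$ steps from an anchored run leaves only
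tame subruns.
\end{lemma}
\begin{proof}
A component of the link graph that contains no end vertex has a neighbor outside
itself, because every color occurs at every time. Translate it toward that
neighbor until a new link first appears. Rule (R) applies, and the number of
components decreases. Repeat until the run is anchored.

In an anchored run, fix a color and let $t$ be the last time reached by a chain
of that color from the first configuration. If $t<T$, a vertex of that color at
time $t+1$ is chained to the last configuration. So $[0,t]$ and $[t+1,T]$ both
have crossings of that color. Delete the step between them, for each color.
\end{proof}

A run of length $T$ is \emph{walled} if, for some color, there is an open
interval of length $T$ that contains no vertex of that color and has vertices of
that color on both sides at every time. A run is \emph{elementary} if it is
walled or $T\le1$. Subruns of elementary runs are elementary.

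For distinct vertices $v,v'$ of equal color, at times $t,t'$, put
\[
\operatorname{dist}(v,v')=1+|t-t'|+|z_v-z_{v'}|.
\]

\begin{lemma}\label{lem:warp}
Let $\delta>0$ and $\eps+4\delta\le1/2$. Suppose that displacements $\psi(v)$
are prescribed for some vertices of an $\eps$-run, and that $\psi$ is
$\delta$-Lipschitz for $\operatorname{dist}$ on each color. Then $\psi$ extends
to all vertices so that the displaced run is an $(\eps+4\delta)$-run. Every
elementary subrun becomes a concatenation of at most three elementary runs.
\end{lemma}
\begin{proof}
Extend $\psi$ on each color with the same Lipschitz constant, by McShane's
formula $\psi(v)=\min_{v'}(\psi(v')+\delta\operatorname{dist}(v,v'))$. A
difference $x\le c+\eps$ of neighbors becomes at most $x+\delta(2+|x|)$. This is
increasing in $x$, so it is at most $c+\eps+4\delta$.

In a walled subrun of length $T\ge2$, a difference $x\ge T$ across the wall
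becomes at least $x-\delta(1+T+x)\ge T-3\delta T\ge T/2$. Hence its subruns of
length at most $T/2$ are elementary, and three of them cover it.
\end{proof}

\subsection{Graphs of scales}
Fix a finite set of \emph{types}, a finite set $V\subset\Q^\ell$ of labels, and
a rational $\beta>1$. A \emph{graph of scales} $\cG$ has the nodes $(\alpha,s)$,
where $\alpha$ is a type and $s>0$, and a semilinear set of edges for each
label. The \emph{level} of $(\alpha,s)$ is $\log_\beta s$. An edge
$(\alpha,s)\to(\alpha',s')$ with label $v$ has \emph{weight} $s+s'$ and
\emph{output} $(s+s')v$. The \emph{summary} of a walk consists of its first
node, its last node, its total weight $w$ and its total output $y$. A tuple of
this form is \emph{$\gamma$-accurate} if some walk of $\cG$ between the same two
nodes has weight and output within $\gamma w$ of $w$ and $y$.

Let $\cG_0$ be the following subgraph. Its nodes are those with level in $\N$.
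Its edges are those that remain edges of $\cG$, with the same label, whenever
the levels of their two ends are changed independently by at most $1$.

\begin{lemma}\label{lem:scale}
(a) For every $\gamma>0$ one can compute a semilinear set $\Sigma$ of
$\gamma$-accurate tuples that contains the summary of every walk of $\cG_0$.

(b) One can compute a constant $C$ with the following property. Let a walk of
$\cG_0$ have highest level $h$ and weight at least $C\beta^h$. Then one of its
nodes is the start of a closed walk of $\cG$ that has levels in $\N$, weight at
most $C\beta^h$, and three consecutive nodes of level at most $C$.
\end{lemma}

The proof uses two standard ideas: the periodicity of one-counter reachability,
and the extraction of cycles from the proof of Parikh's theorem~\cite{Pa}. For
the first we use the theorem of B\"uchi and Elgot~\cite{Bu,El}, by which a weak
monadic second-order formula over $(\N,<)$ translates effectively into a finite
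automaton. For a formula whose free variables are numbers, it gives computable
$n_0$ and $p\ge1$ with this property: if one of the differences between
consecutive members of the sorted list of $0$ and the arguments is at least
$n_0$, then increasing it by $p$ does not change the truth value.

\begin{proof}
Whether $\cG_0$ has a given edge from level $k$ to level $k'$ depends on the
signs of finitely many expressions $a\beta^k+a'\beta^{k'}+a''$. Comparing
dominant terms gives a computable integer $L\ge1$ such that the answer depends
only on the types, the label and the \emph{profile}. The profile consists of the
three numbers $k,k',k'-k$, each truncated to $[-L,L]$. Note also that a simple
path or simple cycle with integer levels at most $h$ has weight $O(\beta^h)$, by
summing a geometric series.

\emph{Step 1: connections.} We construct a semilinear set $\Lambda$ of pairs of
nodes that contains every pair joined in $\cG_0$, such that every pair
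$((\alpha,s),(\alpha',s'))\in\Lambda$ is joined in $\cG$ with weight $O(s+s')$.

The statement that $\cG_0$ has a walk from type $\alpha$ at level $k$ to type
$\alpha'$ at level $k'$, using levels at most $h$, is a weak monadic formula in
$k,k',h$. Take $n_0,p$ valid for all $\alpha,\alpha'$. Then any joined pair is
joined by a simple path with levels at most $\max(k,k')+n_0+p$. Put
$n_1=\max(n_0,8pL)$. Let $\Lambda$ consist of the pairs obtained from joined
pairs by replacing each of $\min(k,k')$ and $|k'-k|$, if it is at least $n_1$,
by any real number at least $n_1$. The types and the sign of $k'-k$ are kept.
This is a computable finite union of sets given by fixed values or lower bounds
for $\min(s,s')$ and for $\max(s,s')/\min(s,s')$. So it is semilinear.

By periodicity, a pair in $\Lambda$ arises from a joined pair by changing each of
the two numbers by at most $p$. Let $\phi$ be the piecewise linear function that
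fixes $0$, takes $k,k'$ to the new levels, and has slope $1$ above them. Its
slopes are within $1/(8L)$ of $1$, and $|\phi(j)-j|\le2p$. Apply $\phi$ to the
levels of the simple path above. The result has weight $O(s+s')$. It remains to
check that its edges lie in $\cG$.

Let an edge have levels $j\le j'$, and let $i$ be an integer nearest to
$\phi(j)$. Then $i=j$ if $j\le L$, and $i\ge L$ otherwise. If $j'-j\le3L$, put
$i'=i+j'-j$. If $j'-j>3L$, let $i'$ be an integer nearest to $\phi(j')$, so that
$i'-i\ge L$. In both cases $(i,i')$ has the profile of $(j,j')$ and is within
$1$ of $(\phi(j),\phi(j'))$. The image edge is therefore in $\cG$.

\emph{Step 2: simple paths and cycles.} Let $\mu>0$ be small. Let $\Sigma_1$
consist of the tuples whose two nodes are joined by a sequence of at most $N$
items, each an edge of $\cG$ or a pair of $\Lambda$, such that
\begin{itemize}
\item the total weight and output of the edges are within $\mu w$ of $w$ and $y$;
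\item the sum of $s+s'$ over the pairs of $\Lambda$ is at most $\mu w$.
\end{itemize}
This set is semilinear. By Step~1 its tuples are $O(\mu)$-accurate, with a
constant independent of $\mu$ and $N$.

For a large computable $N$, it contains the summaries of all simple paths and
simple cycles of $\cG_0$. Indeed, if such a walk is nonempty and has highest
level $h$, then $w\ge\beta^h$. Keep the $O(m)$ edges that have an end above
level $h-m$. The other edges have total weight $O(\beta^{h-m})$ and form $O(m)$
stretches. Each stretch gives a pair of $\Lambda$ with $s+s'\le2\beta^{h-m}$.
Now choose $m$ so that $m\beta^{-m}$ is small compared with $\mu$.

\emph{Step 3: all walks.} Take a finite rational $\mu$-net $V'$ of the convex
hull of $V$. Assign to each simple cycle of $\cG_0$ a \emph{class} $v\in V'$
within $\mu$ of its output divided by its weight. Consider a walk of $\cG_0$ of
weight $w>0$. For each class that contains a cycle meeting the walk, choose a
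lightest such cycle $\Gamma_v$, and mark one visit of the walk to it. Also mark
the ends of all edges of weight at least $\theta w$, where $\theta>0$ is chosen
below. Keep these heavy edges, and erase simple cycles from each other stretch
between consecutive marks until it is a simple path. What remains consists of at
most $N'=|V'|+\lceil2/\theta\rceil+1$ pieces with summaries in $\Sigma_1$.

Let $w_v$ be the total weight of the erased cycles of class $v$. An erased cycle
has no heavy edge, so its weight is $O(\theta w)$. If $w_v>0$, the same bound
holds for $\Gamma_v$. Choose $\theta$ to make this bound at most $\mu w/|V'|$.
The summary of the walk then belongs to the semilinear set $\Sigma$ of tuples for
which there exist
\begin{itemize}
\item at most $N'$ consecutive tuples of $\Sigma_1$ leading from the first node
to the last, with totals $w_0,y_0$;
\item numbers $w_v\ge0$ with $w=w_0+\sum_vw_v$ and
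$\|y-y_0-\sum_vw_vv\|\le\mu w$;
\item for each $v$ with $w_v>0$, a tuple of $\Sigma_1$ from an end node of one
of these pieces to itself, with weight $\omega_v\in(0,\mu w/|V'|]$ and output
within $\mu\omega_v$ of $\omega_vv$.
\end{itemize}
Given a tuple of $\Sigma$, realize each of these pieces by a walk of $\cG$, and
traverse the loop for $v$ exactly $\lfloor w_v/\omega_v\rfloor$ times. This shows
that the tuple is $O(\mu)$-accurate. Taking $\mu$ small proves (a).

\emph{Step 4: proof of (b).} For large $C$ the walk repeats a node, so it
contains a closed walk. Write this closed walk as a two-sided periodic sequence.
Divide the sequence into maximal segments in which consecutive levels differ by
at most $L$. Call a segment \emph{low} if it contains a level at most $L$. If a
low segment has at least three nodes, or if all segments are low, then three
consecutive nodes have level at most $3L$.

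Otherwise, lower by $1$ the level of every node outside the low segments. No
profile changes, so the result is again a closed walk of $\cG_0$. By the
definition of $\cG_0$, there are edges of $\cG$ from the old closed walk to the
new one and back. Levels are nonnegative, so repeating this operation must
produce three consecutive nodes of level at most $3L$. They are joined to the
original closed walk in both directions by walks of $\cG$ with levels in
$\{0,\dots,h\}$. Take a simple path to the first of the three nodes, the two
edges between them, and a simple path back. The weight is $O(\beta^h)$.
\end{proof}

\section{Algorithm for Resolution-Complete Safety Falsification}\label{sec:alg}
We now prove Proposition~\ref{prop:key} by induction on the rank. Fix a
difference system $D$, and assume that (A) and (B) hold for all systems of
smaller rank. For rank $0$ this assumption is empty, and the argument below does
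not use it.

\subsection{Runs with a wall}
\begin{lemma}\label{lem:wall}
Given $0\le\eps<\eps'\le1/2$ and an integer $N$, one can compute the following.

(a) A semilinear relation $P_0\subseteq\Run(\eps')$, invariant under translating
each color, that contains the ends of every concatenation of at most $N$
elementary $\eps$-runs.

(b) An integer $K_0\ge2$ with this property. In any walled $\eps$-run of length
$T\ge K_0$, some subrun in the middle third can be replaced, keeping its ends,
by two anchored elementary $\eps'$-runs of length at most $T$ that meet in a
$(K_0,T)$-separated configuration.
\end{lemma}
\begin{proof}
In rank $0$ there are no walls, so (a) concerns only single steps and (b) is
vacuous. In positive rank, define a system $D^+$ as follows. Its locations are
the triples $(q,\nu,U)$, where $U$ is a nonempty proper subset of the particles
of color $\nu$ at $q$. The particles of $U$ are called \emph{upper} and receive
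the new color $\ell+1$. The other particles of color $\nu$ are called
\emph{lower}. An edge $q\to q'$ of $D$ gives an edge
$(q,\nu,U)\to(q',\nu,U')$ provided that it has no constraint $\xi-\xi'\le c$
with $\xi$ upper and $\xi'$ lower. The constraints with $\xi$ lower and $\xi'$
upper are dropped.

The system $D^+$ has smaller rank than $D$. A walled $\eps$-run of $D$ of length
at least $2$ lifts to an $\eps$-run of $D^+$. Conversely, an $\eps'$-run of
$D^+$ is an $\eps'$-run of $D$ if all upper vertices exceed all lower vertices
by at least $2$.

(a) Take the relation given by (A) for $D^+$. Keep the pairs in which all upper
end vertices exceed all lower end vertices by at least $16d\vartheta+2$, where
$\vartheta$ is the advance of the clock. Such a pair is joined by an anchored
$\eps'$-run of $D^+$ of length at most $2\vartheta$. Each of its vertices is
within $8d\vartheta$ of an end vertex of the same color, so it is an
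$\eps'$-run of $D$.

A walled $\eps$-run of length $T\ge48d$ can be cut into at most $96d$ subruns of
length at most $T/(48d)$. For each of them $16d\vartheta+2\le T$, so its ends
form a pair that we kept. A shorter elementary run has fewer than $48d$ steps.
Hence it suffices to take all compositions of at most $96dN$ kept pairs and
single $\eps$-steps, and to close the result under translations.

(b) Let $K^+$ be given by (B) for $D^+$, and put $K_0=306d^2K^+$. Take a subrun
of length $\tau=\lfloor T/(153d^2)\rfloor\ge2$ in the middle third. Replace its
lift by an $\eps'$-run of $D^+$ through a $(K^+,\tau)$-separated configuration.
The clock shows that the new run has length at most $3\tau$. Make the two parts,
before and after that configuration, anchored. The positions of each color are
then within $12d\tau$ of at most $3d$ centers.

For each color, consider the convex hull of its positions at the two outer ends.
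Whenever two consecutive positions enclose an interval longer than $\tau$
outside this hull, shrink the interval to length $\tau$ by moving everything
beyond it toward the hull. Rule (R) applies. The ends, the anchoring and the
separation property are preserved. Every vertex is now within $75d^2\tau$ of the
hull of its color. The upper and lower hulls are at least $T$ apart, so upper
vertices exceed lower ones by at least $3\tau$. Both parts are therefore
anchored elementary runs of $D$. Since $\tau/K^+\ge T/K_0$, their common
configuration is $(K_0,T)$-separated.
\end{proof}

\subsection{Blocks and cells}
Fix $\eps<\eps_1<\eps_2<\eps'$. From now on, $K_0$ is given by
Lemma~\ref{lem:wall}(b) for $\eps<\eps_1$, and $P_0$ by Lemma~\ref{lem:wall}(a)
for $\eps_2<\eps'$ and $N=18+6\ell$.

A \emph{block} is a tame $\eps$-run $J_1J_2J_3J_4J_5$ in which each $J_i$ is
elementary and of positive length, and no $J_iJ_{i+1}$ is elementary. In each
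block we choose a crossing of each color. The \emph{base} $b\in\R^\ell$ of the
block lists the initial positions of these crossings.

A \emph{type} $\alpha$ consists of a location $q$, vectors $a,a'\in\Q^d$, a
convex cone $F$ generated by a subset of $\{-1,0,1\}^d$, and a \emph{side},
which is left or right. For $s>0$ and $b\in\R^\ell$ it defines the \emph{cell}
\[
Z(\alpha,s,b)=\{(q,z):\ z_i=b_{\chi_q(i)}+sa_i+a_i'+f_i\text{ for all }i,
\text{ with }f\in F\}.
\]
For configurations $X,X'$ we define two semilinear predicates.
\begin{itemize}
\item $\In(X;\alpha,s,b)$ says that $(X,Y)\in P_0$ for \emph{all} $Y$ in the
cell if the side is left, and for \emph{some} $Y$ in the cell if it is right.
\item $\Out(\alpha,s,b;X')$ says that $(Y,X')\in P_0$ for \emph{some} $Y$ in the
cell if the side is left, and for \emph{all} $Y$ in the cell if it is right.
\end{itemize}
One predicate chooses $Y$ and the other accepts every choice. Hence
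\begin{equation}\label{eq:glue}
\In(X;\alpha,s,b)\text{ and }\Out(\alpha,s,b;X')
\quad\Longrightarrow\quad(X,X')\in\Run(\eps').
\end{equation}

\begin{lemma}\label{lem:block}
One can compute a finite set of types and rationals $\eta\in(0,1)$ and
$C_2\ge1$ with the following properties.

(a) Every block from $X$ to $X'$, of length $s$ and base $b$, has a type
$\alpha$ in this set such that $\In(X;\alpha,\tilde s,\tilde b)$ and
$\Out(\alpha,\tilde s,\tilde b;X')$ hold whenever $|\tilde s-s|\le\eta s$ and
$\|\tilde b-b\|\le\eta s$.

(b) Two consecutive blocks of a tame run, with lengths $s,s'$ and bases $b,b'$,
satisfy $\|b'-b\|\le C_2(s+s')$.
\end{lemma}
\begin{proof}
\emph{Step 1: choice of a cut.} If $s\ge5K_0$, apply Lemma~\ref{lem:wall}(b) to
the longest $J_i$, and let $z^*$ be the separated configuration obtained.
Otherwise let $z^*$ be the configuration between $J_2$ and $J_3$. Put
$K_1=15K_0$. In both cases $z^*$ is $(K_1,s)$-separated, and there are at least
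$s/K_1$ steps on each side of it. Each side is a concatenation of at most two
anchored runs, and also of at most six elementary runs, all of length at most
$s$. One side contains an unchanged subrun $J$ equal to $J_1J_2$ or $J_4J_5$.
This will be the side of the type. We assume that it is the left side; the other
case follows by reversing the direction of time.

\emph{Step 2: distant particles can be moved freely.} Fix a color $\nu$, and
consider the positions of all vertices of that color on the left side. They lie
within $4ds$ of at most $3d$ centers. Call an interval between two consecutive
positions a \emph{gap} if its length is at least $s$. The gaps divide the
vertices into groups. The chosen crossing of the block contains a crossing of
$J$. This lies within $4ds$ of $b_\nu$. Since $s>2$, it also lies in a single
group, which we call the \emph{core}.

The run $J$ has length at most $s$ and is not walled, and the core has a vertex
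at every time of $J$. So there is a time $t^+$ in $J$ at which no vertex lies
above the core. Likewise there is a time $t^-$ at which none lies below it. Give
each gap an arbitrary new length of at least $s$, keeping the core fixed. Move
the groups above the core accordingly, but only at times after $t^+$. Move the
groups below it only at times after $t^-$. Two neighbors in the same upper group
lie on the same side of $t^+$, and similarly below. Neighbors in different
groups keep their order and stay at least $s$ apart. So rule (R) applies, and
$X$ is unchanged.

Do this for all colors, and cut the six elementary runs at the $2\ell$ times
$t^\pm$. On each piece, the positions of each color keep their order, and each
distance is unchanged or remains at least $s$. Walls are therefore preserved.

Let $z^0$ be the result of moving $z^*$ when every gap is given length exactly
$s$. For each gap, take the indicator vector of the particles of $z^*$ that it
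separates from the core, with a minus sign for gaps below the core. Let $F$ be
the cone generated by these vectors. We have shown that $X$ is joined to every
point of $z^0+F$ by at most $6+2\ell$ elementary $\eps_1$-runs, of total length
at least $s/K_1$. Also $z^*\in z^0+F$. The covering by $3d$ intervals gives
$|z_i^0-b_{\chi_q(i)}|\le C_1s$, where $C_1=31d^2$ and $q$ is the location of the
cut.

\emph{Step 3: rounding.} Call two particles of equal color \emph{close} if their
distance is less than $s/K_1$. The close pairs and their distances are the same
at all points of $z^0+F$. These distances are at most $K_1$, since $z^*$ is
separated. Call the components of the closeness relation \emph{clusters}. We can
write
\[
z_i^0=b_{\chi_q(i)}+s\bar a_i+\bar a_i',\qquad
\|\bar a\|\le C_1,\quad\|\bar a'\|\le dK_1,
\]
with $\bar a$ constant on each cluster. Round $\bar a,\bar a'$ toward zero to
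multiples of $\eta$, obtaining $a,a'$. This defines a type $\alpha$ from a
finite set.

Fix $f\in F$, and let $\psi$ be the displacement from $z^0+f$ to the point of
$Z(\alpha,\tilde s,\tilde b)$ with the same $f$. Then
$\|\psi\|\le(C_1+3)\eta s$, and $\psi$ varies by at most $2\eta$ on each
cluster. Prescribe the displacement $0$ at $X$. Different clusters of one color
are at least $s/K_1$ apart in position, and $X$ is at least $s/K_1$ away in
time. So the prescription is $\delta$-Lipschitz with
$\delta=2(C_1+3)K_1\eta$. Choose $\eta$ so that $4\delta\le\eps_2-\eps_1$. By
Lemma~\ref{lem:warp}, $X$ is joined to that point of the cell by at most
$18+6\ell$ elementary $\eps_2$-runs. This proves $\In$. The same argument on the
right side, for the $f$ with $z^0+f=z^*$, proves $\Out$.

\emph{Step 4: proof of (b).} In a block, the positions of each color lie within
$4ds$ of at most $2d$ centers. Two crossings of equal color are therefore within
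$O(s)$ of each other. Otherwise an empty interval of length $s$ would lie
between them and form a wall, and $J_1J_2$ would be elementary. The union of two
consecutive blocks has a crossing of each color, of diameter $O(s+s')$, and this
contains a crossing of each block. The bound follows.
\end{proof}

\subsection{Construction of long runs}
\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $E(\alpha,s,\alpha',s',y)$ be the semilinear predicate
\[
\exists X:\quad\Out(\alpha,s,0;X)\text{ and }\In(X;\alpha',s',y).
\]
Let $V$ be a finite rational $\eta/16$-net in the ball of radius $C_2$ in
$\R^\ell$. Choose a rational $\beta>1$ with $C_2(\beta^2-1)\le\eta/16$. Define a
graph of scales $\cG$ on the types of Lemma~\ref{lem:block}. It has an edge
$(\alpha,s)\to(\alpha',s')$ with label $v$ if $E(\alpha,s,\alpha',s',y)$ holds
for all $y$ with
\[
\|y-(s+s')v\|\le\tfrac{\eta}{2}(s+s').
\]

\emph{From walks to runs.} Suppose that $\In(X;\alpha,s,b)$ and
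$\Out(\alpha',s',b';X')$ hold. Suppose also that a walk of $\cG$ from
$(\alpha,s)$ to $(\alpha',s')$ has weight $w$ and output $y$ with
\begin{equation}\label{eq:sound}
\|b'-b-y\|\le\eta w/2.
\end{equation}
Distribute $b'-b-y$ over the edges in proportion to their weights. Each edge then
satisfies $E$ with its corrected output. Adding up the corrected outputs,
starting from $b$, assigns a base to each node, and the last base is $b'$. By
translation invariance,~\eqref{eq:glue} applies at every node. Hence
$(X,X')\in\Run(\eps')$.

\emph{From runs to walks.} Give a block of length $s$ the level
$k=\lfloor\log_\beta s\rfloor$. Take two consecutive blocks of a tame run, with
data $\alpha,s,b,k$ and $\alpha',s',b',k'$. Let
$\tilde s\in[\beta^{k-1},\beta^{k+1}]$ and
$\tilde s'\in[\beta^{k'-1},\beta^{k'+1}]$. By Lemma~\ref{lem:block}(a),
$E(\alpha,\tilde s,\alpha',\tilde s',y)$ holds whenever
$\|y-(b'-b)\|\le\eta(s+s')$. By Lemma~\ref{lem:block}(b), some $v\in V$ is
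within $\eta/16$ of $(b'-b)/(s+s')$. By the choice of $\beta$,
\[
\|b'-b-(\tilde s+\tilde s')v\|\le\tfrac{\eta}{8}(s+s').
\]
So $\cG_0$ has the edge $(\alpha,\beta^k)\to(\alpha',\beta^{k'})$ with label
$v$. A sequence of consecutive blocks thus gives a walk of $\cG_0$. If $b,b'$
now denote the first and last bases, its weight and output satisfy
\begin{equation}\label{eq:complete}
\|b'-b-y\|\le\eta w/6.
\end{equation}

Given any $\eps$-run, apply Lemma~\ref{lem:anchor}. Cut each tame subrun into as
few elementary runs as possible. No two consecutive pieces have an elementary
union, so they can be grouped in fives into blocks. The run now consists of at
most $\ell+1$ sequences of blocks and at most $5\ell+4$ further elementary runs.

\emph{Proof of (A).} Take $\Sigma$ from Lemma~\ref{lem:scale}(a) with
$\gamma=\eta/6$. Let $P_1$ consist of the pairs $(X,X')$ for which there exist
$b,b'$ and a tuple $((\alpha,s),(\alpha',s'),w,y)\in\Sigma$ satisfying
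$\In(X;\alpha,s,b)$, $\Out(\alpha',s',b';X')$ and~\eqref{eq:complete}. This
relation is semilinear and contains the ends of every sequence of blocks. For a
pair in $P_1$, accuracy gives a walk of $\cG$ with weight $w^*\ge5w/6$ and output
$y^*$ such that $\|b'-b-y^*\|\le\eta w/3\le\eta w^*/2$. By~\eqref{eq:sound},
$P_1\subseteq\Run(\eps')$. Let $P$ consist of all compositions of at most
$6\ell+5$ pairs from $P_0\cup P_1$.

\emph{Proof of (B).} Let $K_2$ be a large constant, specified below. If
$T\le K_0K_2$, every configuration is $(K_0K_2,T)$-separated. So assume
$T>K_0K_2$. If one of the elementary pieces has length at least $T/K_2$, then
Lemma~\ref{lem:wall}(b) gives a $(K_0K_2,T)$-separated configuration.

Otherwise every block has length at most $5T/K_2$. For large $K_2$, some
sequence of at least two blocks has total length at least $T/(2\ell+2)$. The
weight $w$ and highest level $h$ of its walk satisfy
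$w\ge K_2\beta^h/(20\ell+20)$. Choose $K_2$ so large that this implies
$C_2C\beta^h\le\eta w/3$, with $C$ from Lemma~\ref{lem:scale}(b). Insert the
closed walk given by that lemma. Its output has norm at most $\eta w/3$. In view
of~\eqref{eq:complete}, we can turn the extended walk into an $\eps'$-run with
the same ends as the sequence of blocks, correcting the outputs of the original
edges only.

Consider the middle one of the three inserted nodes of level at most $C$. There
the run passes through a configuration chosen by an existential quantifier in
$\In$ or $\Out$. Up to translation of the colors, this configuration is part of
the witness to $E$ for one of the two adjacent edges. These edges have integer
levels between $0$ and $C$ and uncorrected outputs. They belong to a finite
computable list, and we fix rational witnesses for this list in advance.
Distances between particles of equal color in that configuration are then at
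most a computable integer $K_3$. So $K=\max(K_0K_2,K_3)$ satisfies (B), and the
induction is complete.
\end{proof}

\subsection{Resolution completeness}
The algorithm takes $H,\lambda,\lambda'$ and proceeds as follows.

{\bf Translation step:} Build the difference system of
Proposition~\ref{prop:red}. Its rank is $n$.

{\bf Closure step:} Compute the relation $P$ of Proposition~\ref{prop:key} by
recursion on the rank, and from it the set $\widehat\cR$.

{\bf Unsafety check:} Decide whether $\widehat\cR$ meets $\cT$. If it does not,
report safety at tolerance $\lambda$. If it does, test for $T=0,1,2,\dots$
whether a $\lambda'$-trajectory of length $T$ ends in $\cT$, and return the
first one found.

\begin{theorem}\label{thm:main}
For every discrete-time linear hybrid system $H$ with rational data, and all
rational $1\le\lambda<\lambda'$, the algorithm computes a semialgebraic set
$\widehat\cR$ with $\cR(\lambda)\subseteq\widehat\cR\subseteq\cR(\lambda')$. It
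is resolution-complete under gain tolerance.
\end{theorem}
\begin{proof}
The inclusions follow from Propositions~\ref{prop:key} and~\ref{prop:red}. Each
test in the unsafety check is a sentence in the first-order theory of the real
field, which is decidable~\cite{Ta}, and an algebraic solution can be computed
when one exists. If $\widehat\cR$ misses $\cT$, so does $\cR(\lambda)$.
Otherwise $\cR(\lambda')$ meets $\cT$, and the search terminates.
\end{proof}

Let $\lambda^*=\inf\{\lambda\ge1:\cR(\lambda)\cap\cT\ne\emptyset\}\in[1,\infty]$
be the \emph{critical tolerance} of $H$.

\begin{corollary}\label{cor:margin}
The number $1/\lambda^*$ can be computed from $H$ to any prescribed precision.
There is a procedure that decides whether $\cR(\lambda)$ meets $\cT$ and that
terminates for every rational $\lambda\ge1$ other than $\lambda^*$.
\end{corollary}
\begin{proof}
Each call of the algorithm establishes $\lambda^*\ge\lambda$ or
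$\lambda^*\le\lambda'$. Calls on consecutive points of a fine grid for
$1/\lambda$ give the first claim. For the second, search for a
$\lambda$-trajectory that ends in $\cT$, and in parallel run the algorithm with
$\lambda'=\lambda+1/j$ for $j=1,2,\dots$. The search succeeds if
$\lambda>\lambda^*$. Some call reports safety if $\lambda<\lambda^*$.
\end{proof}

\begin{remark}
The theorem also holds if each entry of $A_q$, $B_q$ and $c_q$ has its own
time-varying factor in $[1/\lambda,\lambda]$. The steps of that model form a
semilinear relation, and a gain on a state equation is a common factor on one
row. Apply Theorem~\ref{thm:main} to this relation with the tolerances $1$ and
$\lambda'/\lambda$.
\end{remark}

\section{Undecidable Examples}\label{sec:examples}
The examples in this section show that gain tolerance cannot be replaced by
slack in an additive input, and that linearity cannot be dropped. They use the
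familiar encoding of counters by powers of two. Robust simulation on unbounded
spaces, as in (ii), is a known phenomenon~\cite{GCB}.

\begin{proposition}\label{prop:neg}
For each of the following classes, no algorithm distinguishes the two cases
stated.
\begin{itemize}
\item[(i)] Hybrid systems as in~\cite{BF}, with six states, three inputs, stable
controllable modes, input matrices of full rank, and polytopes as guards and
initial set. The cases are that $\cT$ meets the interior of the reachable set
for every input bound $l>0$, and that the system is safe for the bound $1$.
\item[(ii)] Systems $x'=A_qx+u$ on $\R^3$ with linear guards. The cases are
unsafe for $u=0$, and safe for $\|u\|\le1$.
\item[(iii)] Systems on $\R^3$ with updates $x_i'=x_i^{k_{q,i}}$, where
$k_{q,i}\in\{2,4,8\}$, and linear guards. The cases are unsafe at tolerance $1$,
and safe at tolerance $2$.
\end{itemize}
\end{proposition}
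\begin{proof}
Halting is undecidable for deterministic machines with two counters $c_1,c_2$
that start at zero~\cite{Mi}. We may assume that a zero counter is never
decremented, and that each instruction $e$ changes the counters by at most $1$
and then branches on a zero test to one of two distinct instructions. The change
acts on $\xi=(\xi_0,\xi_1,\xi_2)=(1,2^{-c_1},2^{-c_2})$ by a diagonal matrix
$M_e$, with first entry $1$ and other entries in $\{1/2,1,2\}$. The halting
instruction has $M_e=I$ and no successor. All states at its locations are
unsafe.

(i) In the model of~\cite{BF} the system may take any number of steps in a
location, and jumps do not change the state. Give each instruction two
locations, with state $(a,b)\in\R^3\times\R^3$ and dynamics
\[
(a,b)\mapsto(u/4,\ M_ea)\qquad\text{and}\qquad(a,b)\mapsto(M_eb,\ u/4).
\]
In both, $A$ is nilpotent and $[B\ AB]$ is invertible. From the first location
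the system may jump to the second location of the next instruction. The guard
requires $b_0\ge3/4$, together with $b_i\ge3/4$ for the zero branch and
$b_i\le2/3$ for the other branch. Jumps from second locations lead to first
locations and test $a$ in the same way. Intersect all guards with $[-2,2]^6$,
use no invariants, and start in a first location at $((1,1,1),0)$.

On entry to a first location, $a=\xi$ and $\|b\|\le1/4$. The condition
$b_0\ge3/4$ then holds after exactly one step and at no other time. At that time
$b=M_e\xi$, whatever the input. The same holds for second locations. So the
system simulates the machine for every input bound $l\le1$. If the machine
halts, two further steps reach a set with nonempty interior in $\cT$, for every
$l>0$.

(ii) Take one step $x'=4M_ex+u$ per instruction, starting at $(75,100,100)$, and
test $c_i=0$ by the guard $x_i\ge x_0$. For $u=0$, the ratio $x_i/x_0$ is $4/3$
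if $c_i=0$ and at most $2/3$ otherwise. Each coordinate at least doubles at
every step. So inputs with $\|u\|\le1$ change a coordinate by a relative amount
of at most $\sum_{t\ge1}2^{-t}/75=1/75$, and no test is affected.

(iii) Write the system of (ii) in the coordinates $2^{x_i}$. The updates become
powers, the guards keep their form, and the inputs become gains in $[1/2,2]$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have shown that an arbitrarily small slack in the time-varying gains of all
state equations makes infinite-horizon safety analysis conclusive for every
discrete-time linear hybrid system with rational data. Slack in the input bound
alone does not have this effect, and the result does not extend to polynomial
updates. The algorithm nests quantifier elimination and automata constructions
to a depth equal to the dimension, and it is not practical as it stands. We
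leave open the complexity of the problem, its continuous-time version, and the
case of gains that are unknown but constant in time.

\end{document}
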